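# The Price of Polynomial Time for Estimation in a Convex Hull, under a Planted Biclique Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point in the convex hull of $N$ listed points is observed in Gaussian white noise. We compare the mean square error attainable in polynomial time with the minimax risk of that particular hull. Assuming the bipartite planted clique conjecture, we prove that no polynomial-time estimator comes within a constant factor of the minimax risk on all hulls. Under a quasi-polynomial version of the conjecture, the factor cannot be $o(\log\log N)$. With no hypothesis, we attain the factor $O(\log\log N)$ by a nearest point computation in a seminorm. The bounds also hold for in-sample prediction over an $\ell_1$-ball with arbitrary design, and they have a version for cones.

## 1. Introduction

Let $A=\{a_1,\dots,a_N\}$ be a list of points in $R^s$, with Euclidean inner product $(x,y)$, and put $K=\operatorname{conv}(A)$. PHILIP [1] gave a finite algorithm for

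$$\inf\{\|x-d\|:x\in\operatorname{conv}(A)\},\tag{I}$$

for the same problem with a seminorm, and for $\operatorname{cone}(A)$. His purpose [2] was statistical: $d$ is a noisy measurement of $\theta=\sum\mu_ia_i$, where the $\mu_i$ are unknown positive quantities. We shall study how much of the information in $d$ a feasible computation can recover.

Let $d=\theta+g$, where $g$ is standard normal in $R^s$. The *risk* of an estimate $\hat\theta$ is $E\|\hat\theta-\theta\|^2$, and the minimax risk is

$$R(K)=\inf_{\hat\theta}\ \sup_{\theta\in K}E\|\hat\theta(d)-\theta\|^2 .$$

A *method* is a possibly randomized algorithm that computes an estimate from $(A,d)$ in time polynomial in $N$ and $s$. Its *ratio* $\rho(N)$ is the least number such that its risk is at most $\rho(N)R(K)$ for all lists of at most $N$ points, in any dimension, and all $\theta\in K$.

The lower bound rests on the planted biclique problem. One is shown an $n^9\times n$ matrix of independent fair bits. Either it has been left unchanged, or a uniformly random $n^3\times\lfloor n^{1/3}\rfloor$ submatrix has been filled with ones. For $0\le\eta<1$ consider the following statement.

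**Hypothesis B($\eta$).** *No randomized algorithm with running time $n^{O((\log n)^\eta)}$ decides between these cases with error probability tending to zero.*

B(0) is a case of the bipartite planted clique conjecture of BRENNAN and BRESLER [3, Conjecture 2.3]. Exhaustive search takes time $n^{O(\log n)}$. For ordinary cliques, the hypothesis that this is optimal is studied in [4].

We shall prove three results.

- Under B(0), every method has unbounded ratio. Under B($\eta$) with $\eta>0$, every method has $\rho(N)\ge c\eta\log\log N$ for infinitely many $N$ (Theorem 1).
- With no hypothesis, some method has $\rho(N)\le C\log\log N$ (Theorem 2).
- Both statements carry over to $\operatorname{cone}(A)$, where the total mass $\sum\mu_i$ is unknown, with $1+R$ in place of $R$ (Theorem 3).

NEYKOV [5] determined the order of $R(K)$ for bounded convex sets, by an estimator that searches packings of exponential size. The nearest point can be far from minimax on general convex sets; see CHATTERJEE [6]. The closest earlier work is that of L. ZHANG [7] on symmetric hulls. He found an estimator within a factor $O(\sqrt{\log N})$ of the minimax risk, and a polynomial-time one within $O(\log N)$. See also [8] on the worst case of his estimator.

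Conditional computational barriers are well known for nonconvex sparsity constraints [9, 10, 11]. NEYKOV [12, Appendix G] gives one for a convex body with an efficiently computable gauge. His gap exceeds every power of the logarithm, which ZHANG's theorem excludes when the extreme points are listed. We know of no earlier barrier for this description.

Sections 3 and 4 contain the lower bound, which is the main result. Sections 5 and 6 contain the upper bound, and section 7 treats the cone.

*Remark 1.* For methods and in B($\eta$) alike, real arithmetic, comparisons, square roots, $\exp$, $\log$ and the drawing of a uniform or normal variable have unit cost. Time spent on $A$ is counted. The lower bound says nothing about estimators that may study $A$ in advance without limit.

*Remark 2.* The letters $c,C$ denote positive absolute constants, and $N\ge16$. We use freely that $R(K)\le s$ and that $R(K)$ increases with $K$.

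## 2. A General Outline of the Proofs

For the lower bound we hide a point $\theta$ consisting of $J$ orthogonal pieces, each of squared length about $k$. The points of $A$ correspond to the branches of a forest of depth $J$, and each level conceals one piece. The logarithm of the branching number roughly doubles from level to level. This keeps the minimax risk at $O(k)$, while an estimator that misses $\theta$ has error of order $Jk$.

The reduction meets two obstacles. It must supply $d=\theta+g$ without knowing $\theta$, and it must build each level below secret nodes of the preceding one. We handle the first by drawing $d$ in advance and hiding its effect on $A$ among many decoys. We handle the second by removing the levels one at a time, deepest first, as in the hybrid arguments of cryptography.

For the upper bound we estimate a few long directions of $K$ linearly, as in [7]. In the remaining directions we solve (I) for a subset of $A$, in the spirit of [13].

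Both parts use the following standard inequalities.

**Proposition 1.** *Let $V\subset R^s$ be bounded, $f\ge0$ a function on $V$, and $d=\theta+g$. If $x_0,\hat x\in V$ and $\|d-\hat x\|^2+f(\hat x)\le\|d-x_0\|^2+f(x_0)+1$, then*

$$\|\hat x-\theta\|^2\le3\|x_0-\theta\|^2+2f(x_0)+2+4Z,\tag{1}$$

*where $Z=\sup_{x\in V}[(g,x-x_0)-\|x-x_0\|^2/8-f(x)/2]$. If $V$ is finite and $b>0$, then*

$$E\max_{v\in V}\,[(g,v)-b\|v\|^2-f(v)]\le b^{-1}\log\sum_{v\in V}e^{-b^2\|v\|^2/2-bf(v)}.\tag{2}$$

*Proof.* Expanding the squares gives

$$\|\hat x-\theta\|^2\le\|x_0-\theta\|^2+f(x_0)+1+2Z+\|\hat x-x_0\|^2/4 .$$

Now $\|\hat x-x_0\|^2\le2\|\hat x-\theta\|^2+2\|x_0-\theta\|^2$ gives (1). For (2), apply Jensen's inequality to $\exp(b\,\cdot)$ and bound the maximum by the sum. QED.

**Corollary.** *A set covered by $e^h$ balls of radius $r$ has minimax risk at most $3r^2+2+32h$.* (Take the centre nearest to $d$.)

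## 3. The Geometry of the Hard Polyhedra

Let $n$ be large and $1\le J\le\log_2\log n$. An event is *likely* if its probability tends to 1 as $n\to\infty$, uniformly in $J$. We need four definitions.

1. *Parameters.* For $1\le j\le J$ put
$$k=n^{3/4},\qquad t=\sqrt{k/n},\qquad L_j=n^{40\cdot2^j},\qquad h_j=\log L_j,\qquad \alpha_j=\sqrt{h_j/(16k)}.$$
Thus $h_{j+1}=2h_j$ and $h_J\le40\log^2n$.

2. *The forest.* There are $n^2$ roots, of depth 0. The children of each node of depth $j-1$ form $n^7$ *blocks* of $L_j$ nodes. The leaves have depth $J$. There are at most $L_j^3$ nodes of depth $j$, and for such a node $v$ we write $h_v=h_j$.

3. *Marks.* Each tree has one *active* node of each depth, beginning with its root. The active nodes of depth $j-1$ have $n^9$ blocks in all. Choose $n^3$ of these blocks uniformly at random, and *mark* a uniformly random node in each chosen block. In each tree, the first marked node of depth $j$ becomes active. If there is none, the first child of the preceding active node does.

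4. *The laws $\mathcal P_0,\dots,\mathcal P_J$.* Take standard normal vectors $\tau_1,\dots,\tau_J$ and $\xi_v$ in $R^n$, independent of each other and of the marks. Fix $0\le i\le J$. For $v$ of depth $j\ge1$, put $G_v=\xi_v+\alpha_j\tau_j$ if $v$ is marked and $j\le i$, and $G_v=\xi_v$ otherwise. A leaf $\ell$ with branch $v_1,\dots,v_J=\ell$ gives the point
$$a_\ell=\Big(\frac t{\alpha_1}G_{v_1},\dots,\frac t{\alpha_J}G_{v_J}\Big)\in R^{Jn}.$$
Let $A$ list these points in a fixed order of the leaves. Put
$$\theta=(t\tau_1,\dots,t\tau_J),\qquad d=\theta+g,\qquad d'=\theta+g',$$
with fresh independent standard normal $g,g'$. Then $\mathcal P_i$ is the law of $(A,d,d')$.

In the rest of this section $i=J$.

**Proposition 2.** *The quotient $\|\theta\|^2/(Jk)$ tends to 1 in probability, and it is likely that $\theta$ is within $n^{-1/8}$ of $\operatorname{conv}(A)$.*

*Proof.* The first claim is the law of large numbers. A given tree receives no mark at a given depth with probability at most $(1-n^{-2})^{n^3}\le e^{-n}$. So it is likely that all active nodes other than roots are marked.

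Let $x$ be the mean of $a_\ell$ over the $n^2$ active leaves. On this event, the $j$-th component of $x-\theta$ is $t/\alpha_j$ times the mean of the active $\xi_v$ of depth $j$. The expected squared norms of these vectors add up to $\sum_j16k^2/(h_jn^2)\le n^{-1/2}$. Apply Markov's inequality. QED.

**Proposition 3.** *For an absolute constant $C_0\ge1$, it is likely that $R(\operatorname{conv}(A\cup-A))\le C_0k$.*

*Proof.* First, it is likely that for every $j$ and every vector $e$ indexed by the nodes of depth $j$,

$$\Big\|\sum_v e_v\xi_v\Big\|^2\le50n\|e\|_2^2+150h_j\|e\|_1^2.\tag{3}$$

To see this, let $r=\lceil n/(3h_j)\rceil$. An $n\times r$ standard normal matrix has norm above $\sqrt n+\sqrt r+u$ with probability at most $e^{-u^2/2}$ [14]. There are at most $L_j^{3r}\le e^{2n}$ choices of $r$ nodes. Taking $u=3\sqrt n$, all the corresponding matrices have norm at most $5\sqrt n$, except with probability $e^{-2n}$. Sort the entries of $e$ by absolute value and cut them into groups of $r$. The Euclidean norms of the groups have sum at most $\|e\|_2+\|e\|_1/\sqrt r$, which gives (3).

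We now cover $K_0=\operatorname{conv}(A\cup\{0\})$. Let $x=\sum\mu_\ell a_\ell$ with $\mu_\ell\ge0$ and $\sum\mu_\ell\le1$. Let $p_v$ be the total weight of the leaves at or below $v$, and let $q_j\in[0,1]$ be the sum of $p_v$ over the marked nodes of depth $j$. The $j$-th component of $x$ is

$$\frac t{\alpha_j}\sum_{v\text{ of depth }j}p_v\xi_v+q_jt\tau_j.\tag{4}$$

Call a node of positive depth *heavy* if $kp_v/h_v>1$, and *light* otherwise. The quantity $kp_v/h_v$ is at least halved at every step down a branch. This has two consequences.

First, the heavy nodes without a heavy child have disjoint sets of leaves, so their $h_v$ add up to at most $k$. Every heavy node is one of these or an ancestor of one, and $h_1+\dots+h_j\le2h_j$. Hence

$$\sum_{v\text{ heavy}}h_v\le2k.\tag{5}$$

Second, summing a geometric series along each branch gives

$$\sum_{v\text{ light}}\frac{k^2p_v^2}{h_v}=k\sum_\ell\mu_\ell\sum_{\substack{v\text{ light, on the}\\ \text{branch of }\ell}}\frac{kp_v}{h_v}\le2k.\tag{6}$$

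In (4), replace the light $p_v$ by zero, and round the heavy $p_v$ and the $q_j$ down to multiples of $1/n$. The decrements $e_v$ of the $p_v$ have sum at most 1 at each depth. By (5) and (6), $\sum k^2e_v^2/h_v\le3k$. Since $(t/\alpha_j)^2=16k^2/(nh_j)$, inequality (3) shows that the first terms in (4) change by a vector of squared norm at most

$$800\sum_v k^2e_v^2/h_v+2400Jk^2/n\le Ck .$$

The second terms change by at most $\|\theta\|/n$, and it is likely that this is at most 1.

By (5), the number of possible rounded vectors $(p_v)$ is at most

$$e^{10k}\prod_v(1+ne^{-5h_v})\le\exp\Big(10k+n\sum_jL_j^{-2}\Big)\le e^{11k}.$$

There are $(n+1)^J\le e^k$ rounded vectors $(q_j)$. So $e^{12k}$ balls of radius $C\sqrt k$ cover $K_0$. Then $e^{24k}$ balls of twice that radius cover $K_0-K_0\supset\operatorname{conv}(A\cup-A)$, and the corollary of prop. 1 applies. QED.

## 4. The Reduction

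Call a method *accurate at $(n,J)$* if its risk on $\operatorname{conv}(A)$ is at most $Jk/64$ for every list $A$ of at most $L_J^3$ points in $R^{Jn}$ with $R(\operatorname{conv}(A\cup-A))\le C_0k$. In props. 4 to 6 we suppose that such a method is given.

**Proposition 4.** *Let $\hat\theta$ be the output of the method on $(A,d)$, and let $P_i$ be the probability under $\mathcal P_i$ that*

$$(\hat\theta,d')>\tfrac12\sqrt{Jk}\,\|\hat\theta\|.\tag{7}$$

*Then $P_J-P_0\ge2/3$ for large $n$.*

*Proof.* Under $\mathcal P_J$, condition on $A$ and $\theta$ satisfying the conclusions of props. 2 and 3. Take $x\in\operatorname{conv}(A)$ within $n^{-1/8}$ of $\theta$. The laws of $\theta+g$ and $x+g$ differ by $o(1)$ in total variation. By Markov's inequality, $\|\hat\theta-x\|\le\sqrt{Jk}/4$ with probability at least $3/4-o(1)$. In that case

$$(\hat\theta,\theta)/\|\hat\theta\|\ge\big(\|\theta\|^2-\|\hat\theta-\theta\|^2\big)^{1/2}\ge0.9\sqrt{Jk}.$$

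Also $(\hat\theta,g')/\|\hat\theta\|$ is standard normal given $\hat\theta$. Thus $P_J\ge3/4-o(1)$.

Under $\mathcal P_0$, the list $A$ is independent of $(d,d')$. Given $A$, $d$ and $\hat\theta$, the vector $d'$ is normal with mean $t^2d/(1+t^2)$ and covariance at most $2I$. It is likely that this mean has norm at most $2t^2\sqrt{Jn}=2t\sqrt{Jk}$. Since $t\to0$, we get $P_0=o(1)$. QED.

Let $\mathcal G(\alpha)$ be the law of an $n^9\times n$ standard normal matrix in which $\alpha\tau$ has been added to each of $n^3$ uniformly chosen rows. Here $\tau$ is a single independent standard normal vector in $R^n$.

**Proposition 5.** *Some test, running in time $n^{O(2^J)}$, accepts $\mathcal G(\alpha_J)$ with a probability exceeding that for $\mathcal G(0)$ by at least $1/(2J)$.*

*Proof.* Fix $j$, and let $d_j,d_j'$ be the $j$-th components of $d,d'$. Normal conditioning gives

$$\alpha_j\tau_j=\beta+\alpha'\tau,\qquad\beta=\frac{\alpha_jt\,(d_j+d_j')}{1+2t^2},\qquad\alpha'=\frac{\alpha_j}{\sqrt{1+2t^2}},\tag{8}$$

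where $\tau$ is standard normal and independent of $(d_j,d'_j)$.

Replace the input matrix $X$ by $\lambda X+\sqrt{1-\lambda^2}\,Z$, where $\lambda=\alpha'/\alpha_J$ and $Z$ is fresh noise. It now has law $\mathcal G(\alpha')$ or $\mathcal G(0)$. Construct $(A,d,d')$ as follows.

- For depths less than $j$, draw the marks, the vectors $G_v$ and the components of $d,d'$ as under $\mathcal P_J$. This determines the $n^9$ blocks below the active nodes of depth $j-1$.
- For depths greater than $j$, draw the vectors $G_v$ and the components of $d,d'$ as under $\mathcal P_0$. This requires no knowledge of the marks.
- At depth $j$, draw $(d_j,d_j')$ from its marginal law and compute $\beta$. In the $i$-th of the $n^9$ blocks, choose a uniformly random node and give it the vector $X_i+\beta$, where $X_i$ is row $i$. Give all other nodes of depth $j$ fresh standard normal vectors.

Condition on $(d_j,d_j')$, and in the planted case also on $\tau$ and the planted rows. The blocks are then independent. By (8), a block that receives a planted row has exactly the law of a block with a mark.

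Each of the other blocks that receive a row consists of $L_j$ standard normal vectors, of which a random one is shifted by $\beta$. Let $\Lambda$ be its likelihood ratio with respect to an unshifted block. Under the unshifted law,

$$E\Lambda^2=L_j^{-2}\big(L_je^{\|\beta\|^2}+L_j(L_j-1)\big)\le1+e^{\|\beta\|^2}/L_j .$$

The coordinates of $\beta$ are independent centred normal variables of variance at most $2\alpha_j^2t^2=h_j/(8n)$. So $\|\beta\|^2\le h_j/2$ except with probability $e^{-cn}$. When this holds, removing the shift from one block costs at most $L_j^{-1/4}\le n^{-20}$ in total variation.

Summing over at most $n^9$ blocks, the output is within $1/n$ of $\mathcal P_j$ in the planted case, and within $1/n$ of $\mathcal P_{j-1}$ in the other. Choose $j$ uniformly from $1,\dots,J$ and apply (7). The acceptance probabilities differ by at least $(P_J-P_0)/J-2/n\ge1/(2J)$. QED.

In the next proof, the passage from bits to normal variables follows [10] and [3]. The amplification is related to the self-reductions of [15].

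**Proposition 6.** *The planted biclique problem can be solved in time $n^{O(2^J)}$ with error probability $o(1)$.*

*Proof.* Put $\gamma=1/\log n$ and $b(x)=\min(e^{\gamma x-\gamma^2/2},2)$. For each bit, draw standard normal numbers $x$ until one is accepted. Accept with probability $b(x)/2$ for a one, and $1-b(x)/2$ for a zero. After $n$ failures, output 0.

The truncation in $b$ removes a mass of at most $P(N(\gamma,1)>\gamma^{-1}\log2)\le e^{-c\log^2n}$. So a one is turned into $N(\gamma,1)$ and a fair bit into $N(0,1)$, each up to $Ce^{-c\log^2n}$ in total variation. At a total cost of $o(1)$, we may therefore assume that the input is a standard normal matrix $Y$, with $\gamma$ added on the planted submatrix if there is one.

Draw a uniform permutation matrix $\Pi$, a uniform orthogonal $n\times n$ matrix $O$ and a standard normal matrix $Z$. Let $\chi$ be the norm of an independent standard normal vector in $R^n$, truncated at $2\sqrt n$. Put

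$$X=\lambda\Pi YO+\sqrt{1-\lambda^2}\,Z,\qquad\lambda=\frac{\alpha_J\chi}{\gamma\lfloor n^{1/3}\rfloor^{1/2}}\le\lambda_0=Cn^{-1/24}\log^2n .$$

Without a planted submatrix, $X$ has law $\mathcal G(0)$. With one, its law is within $e^{-cn}$ of $\mathcal G(\alpha_J)$ and does not depend on the position of the submatrix.

Let $\Phi(Y)$ be the conditional probability that the test of prop. 5 accepts $X$. Its means in the two cases differ by at least $1/(3J)$. Two normal laws with covariance $(1-\lambda^2)I$ and means $\lambda r$ apart differ by at most $\lambda_0r$ in total variation. Hence $\Phi$ is $\lambda_0$-Lipschitz in the Frobenius norm. By the Gaussian Poincaré inequality, its variance in either case, for any fixed position, is at most $\lambda_0^2=o(J^{-2})$.

Estimate $\Phi(Y)$ by $n$ independent repetitions, and estimate its mean in the unplanted case by $n$ runs on fresh matrices from $\mathcal G(0)$. Answer "planted" if the first estimate exceeds the second by $1/(6J)$. By Chebyshev's inequality the error probability is $o(1)$. QED.

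**Theorem 1.** *Under B(0), every method has $\rho(N)\to\infty$. Under B($\eta$) with $0<\eta<1$, every method has*

$$\rho(N)\ge c\eta\log\log N$$

*for infinitely many $N$. Both statements remain true if only symmetric lists, $A=-A$, are admitted.*

*Proof.* Suppose that $\rho(3L_J^3)\le J/(64C_0)$. Then the method, applied to $A\cup-A$, is accurate at $(n,J)$. If $\rho$ is bounded, this holds with a constant $J$ for all large $n$, and prop. 6 contradicts B(0). Since $\rho$ is nondecreasing, the first claim follows.

For the second claim take $J=\lfloor\eta\log_2\log n\rfloor$. For large $n$,

$$\log\log(3L_J^3)\le3\log\log n\le3J/\eta .$$

If $\rho(N)\le\eta\log\log N/(192C_0)$ for all large $N$, prop. 6 therefore contradicts B($\eta$). QED.

*Note:* Symmetric hulls are the images of $\ell_1$-balls under arbitrary design matrices, which is the setting of [7].

## 5. Estimates for a Projected Polyhedron

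From here on $k\ge1$ is a free parameter. We use two definitions.

1. A set is *$r$-separated* if its mutual distances exceed $r$.

2. A set is *$k$-doubling* if, for every $r\ge\sqrt k$, each of its subsets of diameter at most $2r$ is a union of at most $e^k$ sets of diameter at most $r$.

*Note:* Subsets of a $k$-doubling set are $k$-doubling. In such a set, for $r\ge\sqrt k$, an $r$-separated subset of diameter at most $2^ir$ has at most $e^{ik}$ points.

**Proposition 7.** *Let $q>2R(K)$ be an integer, and let $Q$ be an orthogonal projection whose kernel has dimension at most $q$. Then $QK$ is $700q$-doubling.*

*Proof.* Let $r\ge\sqrt{700q}$. In a subset of $QK$ of diameter at most $2r$, take a maximal $r/2$-separated set $Qx_1,\dots,Qx_M$, with $x_i\in K$. It suffices to show that $\log M\le700q$.

Put $X=\operatorname{conv}\{x_i\}$ and $P=I-Q$. Each set $0.9Px_i+0.1PX$ lies in $PX$ and has at least the fraction $10^{-q}$ of its volume, measured in its affine hull. So some point $z$ belongs to $M'\ge10^{-q}M$ of these sets. For each such $i$, choose $x_i'\in0.9x_i+0.1X$ with $Px_i'=z$. The distances between the $x'_i$ exceed $0.45r-0.2r=r/4$ and are at most $2r$.

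Shrinking towards one of these points gives $M'$ points of $K$ with distances in $(4\sqrt q,32\sqrt q]$. An estimator of risk at most $q$ identifies the true one among them with probability at least $3/4$. The Kullback–Leibler divergences are at most $512q$, so Fano's inequality gives $\frac34\log M'\le512q+\log2$. Thus $\log M\le700q$. QED.

The next proposition is a relative of the geometric lemma of MILMAN and SZAREK [16], which assumes a global covering bound and loses a power of the logarithm. The proof combines averaging over translates (cf. [17]), the dyadic argument for approximately convex functions [18], and MAUREY's sampling [19].

**Proposition 8.** *Let $B$ have at most $M$ points, $M\ge3$. Suppose that $L=\operatorname{conv}(B)$ is $k$-doubling and has diameter at most $k$. Then, for $x_0\in L$,*

$$E\sup_{x\in L}\big[(g,x-x_0)-\|x-x_0\|^2/8\big]\le Ck\log(2+\min(k,\log M))+C\sqrt{k\log M}.$$

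*Proof.* Put $\varepsilon=2\sqrt k$. Let $V$ be a maximal $\varepsilon$-separated subset of $2L=L+L$, and let $\pi:2L\to V$ be a nearest point map. It moves points by at most $\varepsilon$. A subset of $V$ of diameter at most $2^i\varepsilon$ has at most $e^{ik}$ points.

Let $W$ be a maximal $2\varepsilon$-separated subset of $L$. Balls of radius $4\varepsilon$ around the points of $2W$ cover $V$, so $|V|\le e^{3k}|W|$. For each $x\in L$, the map $w\mapsto\pi(x+w)$ is injective on $W$. Define

$$p(x)=\frac1{|W|}\sum_{w\in W}\big(\pi(x+w)-w\big),\qquad F(x)=(g,x-p(x)).$$

Then $\|x-p(x)\|\le\varepsilon$, and

$$(g,x-x_0)=F(x)-F(x_0)+(g,p(x)-p(x_0)).\tag{9}$$

*The last term in (9).* For $w\in W$ put $v_0=\pi(x_0+w)$ and

$$Y_w=\max_{v\in V}\,[(g,v-v_0)-\|v-v_0\|^2/16].$$

Apply (2) and count the points in the shells $2^i\varepsilon<\|v-v_0\|\le2^{i+1}\varepsilon$. This gives

$$EY_w\le16\log\Big(1+\sum_{i\ge0}e^{k(i+2-4^i/128)}\Big)\le Ck .$$

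We have $\|\pi(x+w)-v_0\|^2\le2\|x-x_0\|^2+8\varepsilon^2$. Writing $Y$ for the mean of the $Y_w$, we get for all $x\in L$

$$(g,p(x)-p(x_0))\le Y+2k+\|x-x_0\|^2/8,\qquad EY\le Ck.\tag{10}$$

*Approximate convexity of $F$.* Let $T$ be the set of triples $(v,v',u)\in V^3$ with $\|v+v'-2u\|\le4\varepsilon$. Each pair $(v,v')$ allows at most $e^{2k}$ points $u$, so $|T|\le e^{8k}|W|^2$. Put

$$X_\pm=\log\Big(|W|^{-2}\sum_Te^{\pm(g,\,v+v'-2u)}\Big).$$

Jensen's inequality gives $EX_\pm\le8k+8\varepsilon^2=40k$. For $x,x'\in L$ with midpoint $z$, the map

$$(w,w')\mapsto\big(\pi(x+w),\ \pi(x'+w'),\ \pi(z+(w+w')/2)\big)$$

is an injection of $W^2$ into $T$. The mean of $v+v'-2u$ over its image is $p(x)+p(x')-\psi(z)$, where $\psi(z)$ depends on $z$ only. By Jensen's inequality again,

$$\pm(g,p(x)+p(x')-\psi(z))\le X_\pm .$$

Use the upper sign for the pair $(x,x')$ and the lower sign for $(z,z)$, and add. With $X=(X_++X_-)/2$, we obtain simultaneously for all $x,x'\in L$

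$$F(z)\le\tfrac12F(x)+\tfrac12F(x')+X,\qquad EX\le40k.\tag{11}$$

*From short averages to all of $L$.* Let $B_m$ be the set of averages of $m$ points of $B$, repetitions allowed. Since $|B_m|\le M^m$, we have $E\max_{B_m}F\le\varepsilon\sqrt{2m\log M}$. By (11), $\max_{B_{2m}}F\le\max_{B_m}F+X$.

Let $m_0$ be the largest power of two not above $\max(1,k/\log M)$, and $m_1$ the least power of two not below $k$. Then $1\le m_1/m_0\le4\min(k,\log M)$, and

$$E\max_{B_{m_1}}F\le Ck+C\sqrt{k\log M}+40k\log_2(m_1/m_0).$$

With (9), (10) and $EF(x_0)=0$, this proves the claim for the supremum over $B_{m_1}$.

Finally, any $x\in L$ is the mean of a random point of $B$. The average $\tilde x\in B_{m_1}$ of $m_1$ independent copies has mean $x$ and satisfies $E\|\tilde x-x_0\|^2\le\|x-x_0\|^2+k$. So the supremum over $L$ exceeds that over $B_{m_1}$ by at most $k/8$. QED.

## 6. An Algorithm for the Convex Hull

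Translate so that $a_1=0$. For an integer $q\ge1$, we construct an estimate $\hat\theta_q$ in three steps.

1. If $A$ has rank at most $q$, let $S$ be its span. Otherwise choose $b_1,\dots,b_q\in A$ successively, each farthest from the span of its predecessors. Then exchange some $b_i$ for a point of $A$ as long as this more than doubles the volume they span. Let $S$ be the span of the final $b_i$. Let $Q$ be the orthogonal projection with kernel $S$, and put $\delta_q=\max_{a\in A}\|Qa\|$.

2. Choose a maximal subset $A_q\subset A$ that is $30\sqrt q$-separated in the seminorm $\|Q\cdot\|$.

3. Solve (I) for $A_q$ in this seminorm, with an error of at most 1 in the squared distance. If $x$ is the solution, put $\hat\theta_q=Qx+(I-Q)d$.

Call $q$ *admissible* if $\delta_q\le13q$ and $\log|A_q|\le700q\log_2q$.

**Proposition 9.** *Steps 1 and 2 take time polynomial in $N,s,q$. So does step 3 if $\delta_q\le13q$.*

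*Proof.* Let $r_1\ge\dots\ge r_q>0$ be the successive distances in the first choice of the $b_i$. Consider the linear map that divides the $i$-th Gram–Schmidt coordinate by $r_i$ for $i<q$, and all remaining coordinates by $r_q$. It sends $A$ into the ball of radius $\sqrt q$. Hence any $q$ points of $A$ span a volume of at most $q^{q/2}r_1\cdots r_q$, and there are at most $\frac q2\log_2q$ exchanges.

Step 2 is a greedy pass through $A$. In step 3 the polyhedron has diameter at most $26q$ in the seminorm, so $O(q^2)$ iterations of the method of FRANK and WOLFE [20] suffice. QED.

**Proposition 10.** *Let $q_0>2R(K)$ be an integer. Then $q_0$ is admissible. For every admissible $q\le q_0$, the risk of $\hat\theta_q$ on $K$ is at most $Cq_0\log(2+\min(q_0,\log N))$.*

*Proof.* First let $q=q_0$. The bound on $\delta_q$ is a constructive form of [7, Theorem 11]. We may assume $\delta_q>0$. Since no exchange is possible, each $b_i$ is at distance at least $\delta_q/2$ from the span of the others. The dual basis in $S$ therefore has norms at most $2/\delta_q$.

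Let $\theta=\sum\mu_ib_i\in K$, where the $\mu_i$ are independent with density $2q\sin^2(\pi q\mu)$ on $[0,1/q]$. This density has Fisher information $4\pi^2q^2$. So the information matrix $\mathcal I$ of the law of $\theta$ on $S$ has trace at most $16\pi^2q^3/\delta_q^2$. The multivariate van Trees inequality [21] gives

$$R(K)\ge q^2/(q+\operatorname{tr}\mathcal I).$$

If $\delta_q\ge4\pi q$, the right side is at least $q/2$, a contradiction. Thus $\delta_q\le13q$.

By prop. 7, $QK$ is $700q$-doubling. Its diameter is at most $26q\le2^i\cdot30\sqrt q$, where $i=\lceil\frac12\log_2q\rceil\le\log_2q$. Hence $\log|A_q|\le700q\log_2q$, and $q_0$ is admissible.

Now let $q\le q_0$ be admissible, and put $k=700q_0$ and $L=\operatorname{conv}(QA_q)$. By prop. 7, $L$ is $k$-doubling, and its diameter is at most $k$. For $\theta\in K$ there is $x_0\in L$ with $\|x_0-Q\theta\|\le30\sqrt q$. The component of the error in $S$ has mean square at most $q$. By (1) and prop. 8, the whole risk is at most

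$$Ck\log(2+\min(k,\log N))+C\sqrt{k\log M},\qquad M=\max(3,|A_q|).$$

If $\log N\le k$, the last term is at most $Ck$. Otherwise admissibility bounds it by $Ck\sqrt{\log k}$. In both cases the first term absorbs it. QED.

**Theorem 2.** *There is a deterministic method whose risk, for every $A$ and every $\theta\in K$, is at most*

$$C\,R(K)\log\big(2+\min(R(K),\log N)\big).$$

*In particular its ratio is $O(\log\log N)$.*

*Proof.* Let $D$ be the diameter of $K$. Testing between two points gives $R(K)\ge c\min(D,1)^2$. If $D\le1$, output $a_1$. Otherwise output $\hat\theta_q$ for the first admissible $q$. Apply props. 9 and 10 with $q_0=\lfloor2R(K)\rfloor+1$, which is at most $2s+1$ and at most $CR(K)$. QED.

## 7. The Cone Problem

Let $a_1=0$, so that $\operatorname{cone}(A)$ is the union of the sets $uK$, $u>0$. The method is no longer told a bound $u$ on the total mass. For symmetric lists, [7, Theorem 3] attains the risk $O(R(uK)\log N+\sqrt{s\log s})$ in this situation.

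**Theorem 3.** *There is a randomized method, not depending on $u$, whose risk is at most*

$$C\,(1+R(uK))\log\log N$$

*for all $A$ with $a_1=0$, all $u>0$ and all $\theta\in uK$. Under B(0) the factor $\log\log N$ cannot be replaced by a constant. Under B($\eta$) with $\eta>0$ it cannot be replaced by $o(\log\log N)$.*

*Proof.* With fresh noise $g'$, the vectors $(d\pm g')/\sqrt2$ are independent observations of $\theta/\sqrt2\in uK$. We may thus assume that two independent observations $d,d'$ of $\theta$ are given.

For each $q\le2s+1$, carry out step 1 of section 6 for $A$. Its outcome serves for every dilate of $A$. From $d$, form the following candidates of *order* $q$:

- the projection $(I-Q)d$;
- if $\delta_q>0$, the estimates $\hat\theta_q$ for the lists $(2^i/\delta_q)A$, where $i\ge0$ and $2^i\le13q$.

Output the candidate that minimizes its squared distance to $d'$ plus its order. By prop. 9 this takes polynomial time.

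Let $q=\lfloor2R(2uK)\rfloor+1$. Scaling and adding noise show that $R(2uK)\le4R(uK)$, so $q\le8R(uK)+1$. By prop. 10, $2u\delta_q\le13q$. If $u\delta_q\le1$, the projection has risk at most $q+1$. Otherwise one of the factors $2^i/\delta_q$ lies in $[u,2u]$, and by prop. 10 the corresponding candidate has risk at most $Cq\log\log N$.

Apply prop. 1 conditionally on $d$, with this candidate as $x_0$ and the order as $f$. There are at most $6m$ candidates of order $m$, so (2) gives

$$EZ\le8\log\sum_{m\ge1}6me^{-m/16}\le C .$$

The upper bound now follows from (1).

For the lower bounds, apply the supposed method to $A\cup\{0\}$, with $A$ as in the definition of accuracy and $u=1$. Since $1+R(\operatorname{conv}(A\cup\{0\}))\le2C_0k$, the proof of Theorem 1 goes through with $2C_0$ in place of $C_0$. QED.
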